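# EXACT SIGNAL THRESHOLDS AND THE CRITICAL SAMPLE SIZE FOR MODEL-FREE TENSOR RESPONSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine what it costs to drop distributional assumptions in mean dimension reduction for a tensor response. The error is only required to have conditional mean zero and bounded covariance. For every fixed sample size $n\ge2$, we find the exact order of the squared signal strength at which a mode subspace becomes estimable. It is $r^{1+1/(2^n-1)}$ for an $r\times r$ response. It is $r^{m/2+1/(2^n-2)}$ for an $r\times\cdots\times r$ response of order $m\ge3$ whose other modes are unrestricted. We also find the minimax rate for a low-rank mean at every fixed $n$. These results yield a sharp transition: the normal-theory rates are attainable from $(1+\epsilon)\log_2\log_2r$ observations, and unattainable from $(1-\epsilon)\log_2\log_2r$. The optimal estimator is a short cascade of truncated singular value decompositions. Combined with the tensor martingale difference divergence, it extends to arbitrary mean functions with a sample size of order $\log\log r$.

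**Key words and phrases:** Heavy tails, martingale difference divergence, minimax lower bound, phase transition, sufficient dimension reduction, tensor regression.

## 1. Introduction

Studies with a tensor response often record thousands of numbers on each of a few subjects. The distribution of the error cannot be learned from such data. It therefore matters how much of the accuracy of a dimension reduction method is owed to assumptions on that distribution.

One line of work treats tensor response regression through linear models with low-dimensional coefficients (Li and Zhang, 2017; Sun and Li, 2017). Lee, Zhang and Li (2025), building on Lee and Shao (2018), removed both linearity and normality. They estimated the mean subspace of a mode of dimension $r$ through the tensor martingale difference divergence, and proved consistency when $r^2/n\to0$. Their simulations, which have normal errors, recover much of the subspace with $r=100$ and $n=10$. This raises the question of how few observations a model-free method needs, and how strong the signal must then be.

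A second line studies low-rank signals in noise. For independent normal entries, Cai and Zhang (2018) found the minimax rates for singular subspaces, and Zhang and Xia (2018) treated tensors. Ding, Hopkins and Steurer (2020) and Auddy and Yuan (2022) allowed heavy tails, but kept the entries independent. With dependent entries and two moments, the matrix estimator of Minsker (2018) loses a logarithmic factor, and its guarantee is informative once $n$ exceeds the logarithm of the dimension. The general theory of Peng, Prasadan and Neykov (2026) needs $n$ to exceed a metric entropy, which here is at least of order $r$. The closest work in spirit is Aden-Ali et al. (2026). They found the minimax rate for a mean vector in $\ell_p$ norms at every $n$. In the $\ell_\infty$ norm, the exponent of the dimension decays like $1/n$, and the normal rate begins at a logarithmic sample size.

In this article, we answer the question above with matching upper and lower bounds. The excess exponent of the dimension is about $2^{-n}$, so each new observation halves it. We identify it exactly, and it takes different forms for matrices and for higher-order tensors. The main ingredient is a lower bound. We construct i.i.d. errors with uncorrelated entries such that $n$ draws typically contain an exact copy of the signal, which no estimator can tell from the original.

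Section 2 gives the estimator, the exact rates and the critical sample size. Section 3 treats general mean functions, and Section 4 discusses what remains open. All proofs are in the Supplementary Material below.

## 2. Mean Dimension Reduction from Few Observations

### 2.1. Model and minimax risks

Let $\mathcal Y\in\mathbb R^{r_1\times\cdots\times r_m}$ be the response and $X\in\mathbb R^p$ the predictor. Fix a mode $k$, and let $Y\in\mathbb R^{r\times q}$ be the mode-$k$ matricization, so that $r=r_k$ and $q=\prod_{j\ne k}r_j$. Put $D=rq$. We observe $n$ independent copies of $(X,Y)$, where

$$
Y=\mu(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,\qquad \mathrm{cov}\{\mathrm{vec}(\varepsilon)\mid X\}\preceq I_D. \tag{2.1}
$$

The bound $I_D$ fixes the unit of measurement. Our estimators are scale equivariant and do not need to know it.

The target is the mean subspace $\mathrm{span}(\beta)$, where $\beta\in\mathbb R^{r\times d}$ has orthonormal columns. The dimension $d$ is known, and $16d\le\min(r,q)$ throughout. For an orthogonal projection $P$, define the loss

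$$
\ell(P)=\|(I-P)\beta\|_F^2 .
$$

If $P$ has rank $d$, this equals $\|P-\beta\beta^{\mathrm T}\|_F^2/2$. For a class $\mathcal C$ of laws, let $\mathcal R_n(\mathcal C)=\inf_{\widehat P}\sup_{\mathcal C}\mathbb E\,\ell(\widehat P)$, with the infimum over rank-$d$ projections computed from the sample. We write $\sigma_j(\cdot)$ for the $j$th singular value and $\|\cdot\|$ for the Euclidean or operator norm. Unless stated otherwise, the constants $c\in(0,1)$ and $C$ depend only on $d$.

We use three nested classes of laws satisfying (2.1).

* The nonparametric class $\mathcal P(\lambda)$ has $\mu(x)=\beta\Theta(x)V^{\mathrm T}$. Here $V\in\mathbb R^{q\times d}$ has orthonormal columns, and $\Theta$ is any measurable $d\times d$ function with $\sigma_d\{\Theta(x)\}\ge\lambda$. For $m=2$, this is the model of Lee, Zhang and Li (2025) with equal ranks and a pointwise signal condition.
* The two-group class $\mathcal P_0(\lambda)$ has $X$ uniform on $\{-1,1\}$ and $\mu(x)=xB$, where $B$ has rank $d$ and $\sigma_d(B)\ge\lambda$.
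* The normal class $\mathcal G(\lambda)$ is the part of $\mathcal P_0(\lambda)$ in which $\varepsilon$ is independent of $X$ and has independent standard normal entries.

Let $\mathcal S_n$ be the minimax value of $\mathbb E\|\widehat B-B\|_F^2$ in the two-group model, over all $B$ of rank at most $d$ and all errors satisfying (2.1). With normal errors, the corresponding risk has order $d(r+q)/n$. For the subspace, Theorems 3 and 4 of Cai and Zhang (2018), applied to the sufficient statistic $n^{-1/2}\sum_iX_iY_i$, give

$$
\mathcal R_n\{\mathcal G(\lambda)\}\asymp\min\Big\{1,\ \frac{r}{n\lambda^2}+\frac{D}{n^2\lambda^4}\Big\}. \tag{2.2}
$$

### 2.2. The cascade estimator

A single truncation to rank $d$ can fail, because the error may have many singular values larger than the signal. We lower the rank in stages, using new observations at each stage. Given $N\ge r+q$, put

$$
x_j=8^{-j}N\big(\sqrt D/N\big)^{2^j},\qquad s_j=\max(d,\lceil x_j\rceil), \tag{2.3}
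$$

and let $L$ be the first $j\ge1$ with $x_j\le d$.

Step 1: Take disjoint batches of sizes $n_1,\dots,n_L$, and let $\overline Y_j$ be the mean response in batch $j$. In the two-group model, first replace $Y_i$ by $X_iY_i$. Set $P_0=I_r$ and $Q_0=I_q$.

Step 2: For $j=1,\dots,L$, let $P_j$ and $Q_j$ project onto the $s_j$ leading left and right singular vectors of $P_{j-1}\overline Y_jQ_{j-1}$. These are chosen inside the ranges of $P_{j-1}$ and $Q_{j-1}$.

Step 3: Return $\widehat P=P_L$ and $\widehat B=P_L\overline Y_LQ_L$.

When $q\ge r$ we also use a *wide cascade*. It takes an additional batch, with size $n_0$ and mean $\overline Y_0$, and chooses $W\in\mathbb R^{q\times r}$ with orthonormal columns whose span contains the rows of $\overline Y_0$. It then runs Steps 1–3 on the remaining $r\times r$ matrices $Y_iW$, using the schedule (2.3) for $r\times r$ matrices.

Projecting one part of the data onto singular vectors of another is a familiar device; see, for example, Vu (2018). Doubly exponential schedules like (2.3) occur in batched bandits (Perchet et al., 2016).

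**Proposition 1.** *Let $\mu_j$ be the conditional mean of $\overline Y_j$ given the predictors, and put $\rho=N\sum_{j=1}^L8^{-j}/n_j$.*

(i) *If every $\mu_j$ equals $B$, of rank at most $d$, then $\mathbb E\|\widehat B-B\|_F^2\le Cd\rho$ with an absolute constant $C$.*

(ii) *If $\mu_j=\beta\Theta_jV^{\mathrm T}$ with $\sigma_d(\Theta_j)\ge\lambda$ for every $j$, then $\mathbb E\,\ell(\widehat P)\le C\rho/\lambda^2$.*

(iii) *If the condition in* (ii) *also holds for $j=0$, the wide cascade satisfies*

$$
\mathbb E\,\ell(\widehat P)\le C\Big(\frac{\rho}{\lambda^2}+\frac{\rho q}{n_0\lambda^4}+\frac1{n_0\lambda^2}\Big).
$$

### 2.3. Exact rates at every sample size

The next two theorems show that the cascade with one observation per stage is rate optimal at every fixed $n$. Define

$$
N_n=r+q+\sqrt D\,\big(\sqrt D/d\big)^{1/(2^n-1)}.
$$

**Theorem 1.** *There are absolute constants $c$ and $C$ such that, for all $n\ge1$,*

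$$
c^{\,n^2}dN_n\le\mathcal S_n\le C\,dN_n .
$$

For the subspace, let $n\ge2$ and define

$$
\Lambda_n=r+\sqrt D\,\omega_n,\qquad \omega_n=\min\big\{D^{1/(2^{n+1}-2)},\ r^{1/(2^n-2)}\big\}.
$$

**Theorem 2.** *For all $n\ge2$ and $\lambda>0$,*

$$
c\min\Big(1,\frac{c^{\,n^2}\Lambda_n}{\lambda^2}\Big)^{n}\le\mathcal R_n\{\mathcal P_0(\lambda)\}\le\mathcal R_n\{\mathcal P(\lambda)\}\le C\,\frac{\Lambda_n}{\lambda^2}.
$$

*In particular, for fixed $n$ and $d$ and any sequence of $(r,q,\lambda)$, a uniformly consistent estimator exists in either class if and only if $\lambda^2/\Lambda_n\to\infty$.*

By (2.2), the threshold with normal errors and fixed $n$ is $r+\sqrt D$. The whole cost of being model-free is therefore the factor $\omega_n$. Table 1 lists the exponents when all modes have dimension $r$.

Table 1. The exponent $e$ for which consistency is possible exactly when $\lambda^2/r^e\to\infty$.

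| Order | $n=2$ | $n=3$ | $n=4$ | General $n$ | Normal errors |
|---|---|---|---|---|---|
| $m=2$ | $4/3$ | $8/7$ | $16/15$ | $1+1/(2^n-1)$ | $1$ |
| $m\ge3$ | $m/2+1/2$ | $m/2+1/6$ | $m/2+1/14$ | $m/2+1/(2^n-2)$ | $m/2$ |

Two comments help to interpret these results. First, the exponent has a combinatorial origin. Take $q=r$. Our hard error is $\sqrt N$ times the signed permutation matrix of a random translation of a group of order $N$, restricted to about $r$ rows and columns. The $n$ observed translations generate cubes with $2^n$ vertices. Up to factors depending on $n$, about $N(r/N)^{2^n}$ cubes survive the restriction with the right signs. Each of them imitates a signal with $\lambda^2=N$. They disappear at $N=r^{1+1/(2^n-1)}$, which is where the cascade begins to succeed.

Second, the usual estimator does not gain in this way from further observations. With two groups, the sample divergence matrix of Lee, Zhang and Li (2025) is $TT^{\mathrm T}$, where $T=n^{-1}\sum_i(X_i-\overline X)Y_i$. Let $B=\lambda\,\mathrm{diag}(I_d,0)$, and let $\varepsilon$ have a single entry $\pm\sqrt D$ at a uniform position, as in an example of Aden-Ali et al. (2026). Fix $n$ and let $r,q\to\infty$. With probability tending to one, the error entries share no row or column with each other or with $B$. If both groups are observed and $\lambda^2<D/n^2$, the leading eigenvector is then orthogonal to $\beta$. That estimator thus needs exponent at least $m$ for every fixed $n$.

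### 2.4. The critical sample size

Put $L_*=\lceil\log_2\log_2r\rceil$.

**Theorem 3.** *Fix $d$ and $\epsilon\in(0,1)$.*

(i) *For all $n>L_*$ and all $\lambda$,*

$$
\mathcal R_n\{\mathcal P_0(\lambda)\}\le C\,\mathcal R_{n-L_*}\{\mathcal G(\lambda)\},\qquad \mathcal S_n\le \frac{Cd(r+q)}{n-L_*}.
$$

*Hence, for $n\ge(1+\epsilon)L_*$, both risks are within a factor $C(d,\epsilon)$ of their values under normal errors.*

(ii) *Suppose $q\ge r\to\infty$ and $2\le n\le(1-\epsilon)L_*$. Then there is a sequence of signal strengths $\lambda$ for which*

$$
\mathcal R_n\{\mathcal G(\lambda)\}\to0\qquad\text{but}\qquad\mathcal R_n\{\mathcal P_0(\lambda)\}\ge c .
$$

Up to a constant factor in the risk, giving up normality, independence of the entries and all higher moments costs $L_*$ observations. This is three observations for $r=100$, and at most five for $r\le2^{32}$. Part (ii) shows that the leading constant in $L_*$ cannot be lowered.

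## 3. General Mean Functions

We now let $\mu$ be arbitrary, with an unrestricted intercept and no pointwise signal condition. Assume $\mathbb E(\|X\|^2+\|Y\|_F^2)<\infty$, and let $(X',Y')$ be an independent copy. The mode-$k$ tensor martingale difference divergence is

$$
M=-\mathbb E\big\{(Y-\mathbb EY)(Y'-\mathbb EY)^{\mathrm T}\|X-X'\|\big\}.
$$

It is positive semi-definite, and the columns of $\mu(X)-\mathbb EY$ lie in its column space almost surely (Lee, Zhang and Li, 2025, Section 2.2 and Proposition 1). Let $\beta$ be an orthonormal basis of that space. Let $\mathcal Q(\gamma,\kappa)$ be the class of laws satisfying (2.1) for which $M$ has rank $d$ and

$$
\sigma_d(M)\ge\gamma,\qquad \mathbb E\|X-X'\|\le1,\qquad \mathbb E\big\{\|X-X'\|\,\|\mu(X)-\mu(X')\|_F^2\big\}\le\kappa\gamma .
$$

The second condition fixes the scale of $X$. The third bounds a condition number.

Split a batch of $4a$ observations into $2a$ pairs $\{(X_i,Y_i),(X_i',Y_i')\}$, and put $\Delta_i=(Y_i-Y_i')/2$. Define

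$$
Z=\frac1{a^2}\sum_{i\le a<l}w_{il}\Delta_i\Delta_l^{\mathrm T},\qquad w_{il}=\|X_i-X_l'\|+\|X_i'-X_l\|-\|X_i-X_l\|-\|X_i'-X_l'\|. \tag{3.1}
$$

To *reduce* a projection $P$ to rank $s$ with this batch means to replace it by the projection onto the $s$ leading left singular vectors of $PZP$, chosen in the range of $P$. A small batch may carry no signal, so the procedure must be able to skip batches. Take $s_1,\dots,s_L$ from (2.3) for $r\times r$ matrices with $N=2r$.

Step 1: Form $2L$ batches with $a_v=\lfloor n\max(2^{-v},1/L)/24\rfloor$, $v=1,\dots,2L$, and a final batch with $a=\lfloor n/8\rfloor$.

Step 2: For each choice of $L$ of the first $2L$ batches, taken in increasing order, reduce $I_r$ successively to ranks $s_1,\dots,s_L$.

Step 3: Form the projection onto the sum of all the resulting subspaces. Reduce it to rank $d$ with the final batch, and call the result $\widehat P$.

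Step 1 uses at most $n$ observations, and Step 2 has at most $4^L\le4(\log_2r)^2$ choices.

**Theorem 4.** *There is $C=C(d,\kappa)$ such that, for $n\ge CL_*$,*

$$
\sup_{\mathcal Q(\gamma,\kappa)}\mathbb E\,\ell(\widehat P)\le C\Big(\frac r{n\gamma}+\frac{D}{n^2\gamma^2}+\frac{L_*}{n}\Big).
$$

*Conversely, if $\kappa\ge4d$ and the conditions of Theorem* 3(ii) *hold, there is a sequence $\gamma$ for which the first two terms tend to zero, but $\mathcal R_n\{\mathcal Q(\gamma,\kappa)\}\ge c$.*

Thus the normal-theory signal condition $n\gamma/(r+\sqrt D)\to\infty$ gives consistency for an arbitrary mean function as soon as $n/\log\log r\to\infty$.

## 4. Conclusion

The cost of model-free mean dimension reduction is a power of the dimension at every fixed sample size, and it disappears at $\log_2\log_2r$ observations. The upper bounds in Section 2 use only the conditional mean and covariance of each error given the predictors and the earlier errors. They therefore hold for martingale difference errors as well, while the lower bounds already hold for i.i.d. errors.

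Three questions remain. First, the factor $c^{n^2}$ does not affect the exponents or the first-order location of the transition, but it leaves the risk undetermined inside the window $n=\{1+o(1)\}L_*$. Second, we have taken $d$ as known. Third, for $m\ge3$ our lower bounds leave the other modes unrestricted. If all modes have bounded rank, the upper bounds still apply, but we do not know whether they are sharp.

## Supplementary Material

### A. Upper bounds

We condition on the predictors. If $\overline\varepsilon$ is an average of $n_0$ errors and $G,H$ are fixed matrices, applying (2.1) to each entry gives

$$
\mathbb E\|G\overline\varepsilon H\|_F^2\le\|G\|_F^2\|H\|_F^2/n_0. \tag{A.1}
$$

**Lemma 1.** *Let $Z=A+E$ with $\mathrm{rank}(A)\le d\le s$, and let $P$ project onto $s$ leading left singular vectors of $Z$. If $\mathrm{rank}(H)\le d$ and $\|H\|\le1$, then*

$$
\|(I-P)AH\|_F^2\le\frac{4d}{s}\|E\|_F^2+2\|EH\|_F^2 .
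$$

*Proof.* Put $T=(I-P)Z$. The Eckart–Young theorem gives $\|T\|_F\le\|E\|_F$. Weyl's inequality gives

$$
\|T\|^2=\sigma_{s+1}^2(Z)\le\sigma_{s+1-d}^2(E)\le\|E\|_F^2/(s+1-d).
$$

Hence $\|TH\|_F^2\le\min\{1,d/(s+1-d)\}\|E\|_F^2\le(2d/s)\|E\|_F^2$. Now use $(I-P)AH=TH-(I-P)EH$. ∎

**The schedule.** Since $N\ge r+q\ge2\sqrt D$, the $x_j$ decrease. Also $x_0=\sqrt D$ and $x_1=D/(8N)\le\min(r,q)/8$, so the ranks are admissible. Put $D_0=D$ and $D_j=s_j^2$. For $j\le L$ we have $D_{j-1}\le4x_{j-1}^2$ and $x_{j-1}^2/x_j=8^{2-j}N$. Thus

$$
D_{j-1}/s_j\le256\cdot8^{-j}N. \tag{A.2}
$$

If $N=N_n$, then $x_n\le\sqrt D(\sqrt D/N)^{2^n-1}\le d$. If $N=r+q$, then $x_j=8^{-j}(D/N)(\sqrt D/N)^{2^j-2}\le r2^{-2^j}$. Therefore

$$
L\le n\ \text{ when }N=N_n,\qquad L\le L_*\ \text{ when }N=r+q. \tag{A.3}
$$

**Proof of Proposition 1.** Write $\overline Y_j=\mu_j+\overline\varepsilon_j$, and set

$$
A_j=P_{j-1}\mu_jQ_{j-1},\qquad E_j=P_{j-1}\overline\varepsilon_jQ_{j-1},\qquad \eta_j=\|(I-P_j)A_j\|_F^2+\|A_j(I-Q_j)\|_F^2 .
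$$

Condition on the earlier batches. Let $a$ and $b$ be the ranks of $P_{j-1}$ and $Q_{j-1}$, so that $ab=D_{j-1}$ and $s_j\le\min(a,b)$. Apply Lemma 1 with $H$ the projection onto the row space of $A_j$, and then do the same for the transposes. By (A.1),

$$
\mathbb E\eta_j\le\frac1{n_j}\Big(\frac{8dab}{s_j}+2da+2db\Big)\le\frac{12dD_{j-1}}{n_js_j}.
$$

By (A.2), $\sum_j\mathbb E\eta_j\le3072\,d\rho$.

(i) Put $B_j=P_jBQ_j$. Then $B_{j-1}-B_j=(I-P_j)A_j+P_jA_j(I-Q_j)$ has squared norm at most $\eta_j$. The maps $A\mapsto P_jAQ_j$ are nested orthogonal projections, so

$$
\|\widehat B-B\|_F^2=\sum_{j=1}^L\|B_{j-1}-B_j\|_F^2+\|P_LE_LQ_L\|_F^2 .
$$

Since $s_L=d$, the last term has expectation at most $D_{L-1}/n_L\le256\,d\rho$.

(ii) Put $e_j=\|(I-P_j)\beta\|_F^2+\|(I-Q_j)V\|_F^2$, so that $e_0=0$. If $e_{j-1}\le1/2$, both $P_{j-1}\beta$ and $Q_{j-1}V$ have smallest singular value at least $2^{-1/2}$. Moreover,

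$$
(I-P_j)A_j=(P_{j-1}-P_j)\beta\,\Theta_jV^{\mathrm T}Q_{j-1},
$$

and similarly on the right. It follows that

$$
e_j-e_{j-1}=\|(P_{j-1}-P_j)\beta\|_F^2+\|(Q_{j-1}-Q_j)V\|_F^2\le2\eta_j/\lambda^2 .
$$

By induction, $e_L\le2\sum_j\eta_j/\lambda^2$ whenever the right side is at most $1/2$. Since $\ell\le d$ always, $\ell(\widehat P)\le4d\sum_j\eta_j/\lambda^2$ in all cases. Take expectations.

(iii) By (A.1), the event $\|\beta^{\mathrm T}\overline\varepsilon_0V\|\le\lambda/2$ fails with probability at most $4d^2/(n_0\lambda^2)$. On this event, $S=V^{\mathrm T}\overline Y_0^{\mathrm T}\beta$ has $\sigma_d(S)\ge\lambda/2$. Define

$$
H=\overline Y_0^{\mathrm T}\beta S^{-1}=V+(I-VV^{\mathrm T})\overline\varepsilon_0^{\mathrm T}\beta S^{-1}.
$$

Then $WW^{\mathrm T}H=H$ and $V^{\mathrm T}H=I_d$. Hence $(V^{\mathrm T}W)(W^{\mathrm T}H)=I_d$, which gives $\sigma_d(V^{\mathrm T}W)\ge1/\|H\|$.

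Given batch $0$, the errors $\varepsilon_iW$ still satisfy (2.1). The means $\beta\Theta_jV^{\mathrm T}W$ have the form in (ii), with $\lambda$ replaced by $\lambda/\|H\|$. The conditional risk is therefore at most $C\rho\|H\|^2/\lambda^2$. Finally, $\|H\|^2\le1+4\|\overline\varepsilon_0^{\mathrm T}\beta\|_F^2/\lambda^2$, and this bound has expectation at most $1+4dq/(n_0\lambda^2)$. ∎

**Upper bounds in Theorems 1 and 2.** Use batches of size one, so that $\rho\le N$. For Theorem 1, take $N=N_n$ and apply (A.3) and Proposition 1(i).

For Theorem 2, put

$$
t=2^{n-1},\qquad a_n=D^{t/(2t-1)},\qquad b_n=r^{t/(t-1)} .
$$

Then $\Lambda_n=r+\min(a_n,\sqrt{qb_n})$, and

$$
a_n=\sqrt{qb_n}\,(q/b_n)^{1/(4t-2)}=q\,(b_n/q)^{(t-1)/(2t-1)}.
$$

If $q\le b_n$, then $\Lambda_n=r+a_n$ and $q\le a_n$. So $N_n\le2\Lambda_n$, and Proposition 1(ii) gives the claim.

If $q>b_n$, use the wide cascade with $n_0=1$. For $r\times r$ matrices and $n-1$ observations, $N_{n-1}=2r+r(r/d)^{1/(t-1)}\le3b_n$. Proposition 1(iii) bounds the risk by $C(z+z^2)$, where $z=\sqrt{qb_n}/\lambda^2\le\Lambda_n/\lambda^2$. Since the loss is at most $d$, the risk is at most $Cz$. ∎

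### B. Lower bounds

Call a random $r\times q$ matrix *admissible* if the covariance of its vectorization is at most $I_D$. Multiplying an admissible matrix with mean $B$ by an independent random sign $X$ gives a two-group law satisfying (2.1). The signs carry no information. It thus suffices to prove lower bounds for i.i.d. admissible matrices $Y_1,\dots,Y_n$ with mean $B$.

**Lemma 2.** *Consider a finitely supported admissible law whose mean $B$ has rank $d$, with all nonzero singular values equal to $\lambda$. Suppose there are numbers $c_{ij}$ such that, with probability at least $1/2$, the space*

$$
\mathcal H=\{w\in\mathbb R^r:\ Y_iY_j^{\mathrm T}w=c_{ij}w\ \text{ for all }i,j\le n\}
$$

*contains $\mathrm{span}(B)$ and has dimension at least $2d$. Then $\mathcal R_n\{\mathcal P_0(\lambda)\}\ge d/4$ and $\mathcal S_n\ge d\lambda^2/4$. Both bounds hold already over the left and right rotations of this law.*

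*Proof.* Work on the stated event. The family $\{Y_iY_j^{\mathrm T}\}$ is closed under transposition, so each member leaves $\mathcal H^\perp$ invariant. Choose an orthogonal matrix $R$ that is the identity on $\mathcal H^\perp$ and maps $\mathrm{span}(B)$ to a subspace of $\mathcal H$ orthogonal to $\mathrm{span}(B)$. Then $R$ commutes with every $Y_iY_j^{\mathrm T}$. So the rows of $Y_1,\dots,Y_n$ have the same Gram matrix as the rows of $RY_1,\dots,RY_n$. Hence there is an orthogonal $S$ with

$$
RY_iS=Y_i\qquad\text{for all }i .
$$

Let $O$ and $O'$ be independent Haar orthogonal matrices, independent of the $Y_i$. Given $(O,O')$, the matrices $OY_iO'$ form an admissible i.i.d. sample with mean $OBO'$. We bound the Bayes risk in this model.

Given the $Y_i$, the pair $(OR,SO')$ has the same law as $(O,O')$ and produces the same data. Its target, however, is $ORBSO'$. The two targets have orthogonal column spaces. For any rank-$d$ projection, the two subspace losses therefore sum to at least $d$. The targets are also at squared distance $2d\lambda^2$, so the two squared errors of any estimate sum to at least $d\lambda^2$. Average the two losses and multiply by the probability $1/2$. ∎

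**Lemma 3.** *Let $t=2^{n-1}$ and $\delta=2^{-17n^2}$, and let $N$ and $h$ be powers of two. A law as in Lemma 2 exists, with $\lambda^2=Nh$, in each of the following cases.*

(a) *$h=1$ and $\max(r,q)\le N\le\delta(D^t/d)^{1/(2t-1)}$.*

(b) *$h\ge n\ge2$, $\ r\le N\le\delta b_n/d$, $\ Nh^2\le q/4$ and $q\ge8n^2d^2$.*

*Proof.* The matrix will be block diagonal, with an error block and a signal block, padded with zeros.

*Step 1: an auxiliary vector.* Define $\zeta\in\mathbb R^{h^2}$ as follows. If $h=1$, it is a random sign. Otherwise, index the coordinates by the plane over the field with $h$ elements. Choose a line with uniform slope and intercept, put independent symmetric values $\pm\sqrt h$ on its points, and put zero elsewhere. In both cases $\zeta$ has mean zero, identity covariance and $\|\zeta\|^2=h^2$.

Call $n$ independent copies *aligned* if all inner products between different copies equal $h$. This has probability at least $4^{-n^2}$. For $h=1$ the probability is $2^{1-n}$. For $h\ge n$, the slopes are distinct with probability at least $n!/n^n\ge e^{-n}$. Any two of the lines then meet in exactly one point. The signs at these points are all positive with probability at least $2^{-n(n-1)}$.

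*Step 2: the error block.* Let $\mathbb G$ be the vector space over $\mathbb F_2$ with $N$ elements, and fix subsets $\mathcal A,\mathcal A'\subset\mathbb G$. Draw $g$ uniformly from $\mathbb G$, and independently draw i.i.d. copies $\zeta_y$, $y\in\mathbb G$. The block has rows $x\in\mathcal A$, columns $(y,z)\in\mathcal A'\times\{1,\dots,h^2\}$, and entries

$$
\sqrt N\,\mathbf 1\{y=x+g\}\,\zeta_y(z).
$$

Each entry has mean zero and variance one. Entries in different columns are uncorrelated because the variables $\zeta_y(z)$ are. Different entries in one column have product zero. So the block has identity covariance.

*Step 3: common eigenvectors.* Take $n$ independent copies $E_1,\dots,E_n$ of the block, built from $g_i$ and $\zeta_{i,y}$. Let $\Gamma$ be the subgroup generated by the elements $g_i+g_1$, so that $|\Gamma|\le t$. For a coset $K$ of $\Gamma$, the set $K'=K+g_i$ does not depend on $i$. Call $K$ *good* if $K\subset\mathcal A$, $K'\subset\mathcal A'$, and $\zeta_{1,y},\dots,\zeta_{n,y}$ are aligned for every $y\in K'$.

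Let $K$ be good. The part of $E_j^{\mathrm T}\mathbf 1_K$ indexed by $y$ is $\sqrt N\zeta_{j,y}$ if $y\in K'$, and zero otherwise. Hence

$$
(E_iE_j^{\mathrm T}\mathbf 1_K)_x=N\langle\zeta_{i,x+g_i},\zeta_{j,x+g_i}\rangle\mathbf 1\{x\in K\}=c_{ij}\mathbf 1\{x\in K\},
$$

where $c_{ii}=Nh^2$ and $c_{ij}=Nh$ for $i\ne j$. Different good cosets give orthogonal eigenvectors.

*Step 4: choice of the sets.* We choose the sets at random. Random sets were used in a similar way to build Kakeya-type sets by Kopparty et al. (2011). Include each point in $\mathcal A$ independently with probability $\alpha=r/(32N)$. Independently include each point in $\mathcal A'$ with probability $\alpha'$, where $\alpha'=q/(32N)$ in case (a) and $\alpha'=1$ in case (b).

Given $g_1,\dots,g_n$, different cosets involve disjoint sets of independent variables. The number of good cosets is therefore binomial, with mean at least

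$$
\nu=(N/t)\big(\alpha\alpha'4^{-n^2}\big)^t .
$$

In case (a), using $2t-1\ge t$,

$$
\nu=\frac{D^tN^{1-2t}}{t\,2^{(10+2n^2)t}}\ge\frac{d\,\delta^{-t}}{t\,2^{12n^2t}}\ge\frac{d\,2^{5t}}t\ge32d .
$$

In case (b), using $t-1\ge t/2$ and $n\ge2$,

$$
\nu=\frac{r^tN^{1-t}}{t\,2^{(5+2n^2)t}}\ge\frac{d\,\delta^{-t/2}}{t\,2^{(5+2n^2)t}}\ge\frac{d\,2^{5t}}t\ge32d .
$$

By Chebyshev's inequality, there are fewer than $d$ good cosets with probability at most $4/\nu\le1/8$. By Markov's inequality, $|\mathcal A|>r/2$ has probability at most $1/16$. In case (a), the same holds for $|\mathcal A'|>q/2$. By averaging, there are deterministic sets obeying these size bounds for which at least $d$ cosets are good with probability at least $3/4$. Fix such sets. They are part of the law, so the observations are i.i.d.

*Step 5: the signal block.* In case (a), take the constant block $\sqrt NI_d$. In case (b), take a block with $d$ rows and $d+q'$ columns, where $q'=\lceil q/4\rceil$. Its $u$th row is

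$$
\big(\sqrt{Nh}\,e_u^{\mathrm T},\ \pm\sqrt{N(h^2-h)}\,e_{J_u}^{\mathrm T}\big).
$$

Here the $e$'s are coordinate vectors, the signs are symmetric, the $J_u$ are uniform on $\{1,\dots,q'\}$, and all choices are independent of each other and of the error block. The random entries are uncorrelated, with variance at most $Nh^2/q'\le1$. The $nd$ indices in the sample are distinct with probability at least $1-n^2d^2/(2q')\ge3/4$.

On that event in case (b), and always in case (a), the signal blocks $T_1,\dots,T_n$ satisfy $T_iT_j^{\mathrm T}=c_{ij}I_d$. The two blocks fit in an $r\times q$ matrix because $16d\le\min(r,q)$. The resulting law is admissible, and its mean has $d$ nonzero singular values, all equal to $\sqrt{Nh}$. With probability at least $1/2$, the space $\mathcal H$ contains the $d$ signal coordinates and the indicators of $d$ good cosets. ∎

**Lower bound in Theorem 1.** Put $N^\circ=(D^t/d)^{1/(2t-1)}$, so that $N_n=r+q+N^\circ$. If $\delta N^\circ\ge2(r+q)$, choose a power of two $N\in(\delta N^\circ/2,\delta N^\circ]$. Lemmas 2 and 3(a) give $\mathcal S_n\ge dN/4\ge\delta dN_n/16$.

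Otherwise $N_n\le3(r+q)/\delta$. The matrices supported on $d$ fixed rows form a linear space, as do those supported on $d$ fixed columns. The normal location problem on the larger of these spaces gives $\mathcal S_n\ge d\max(r,q)/n\ge\delta dN_n/(6n)$. ∎

**Lower bound in Theorem 2.** We first show that

$$
\mathcal R_n\{\mathcal P_0(\lambda_0)\}\ge c\quad\text{for some }\lambda_0^2\ge c^{\,n^2}\Lambda_n. \tag{B.1}
$$

Put $\delta'=\delta/d$ and $b=\min(q,b_n)$. There are three cases.

*Case 1: $\delta'a_n\ge2(r+q)$.* Apply Lemma 3(a) with $N\in(\delta'a_n/2,\delta'a_n]$. Since $\Lambda_n\le2a_n$, (B.1) follows with $\lambda_0^2=N$.

*Case 2: $\delta'a_n<2(r+q)$ and $\delta'b\ge2r$.* Then $q>r$, so $a_n<4q/\delta'$ and $\Lambda_n\le5\sqrt{qb}/\delta'$. Choose a power of two $N\in(\delta'b/2,\delta'b]$, and let $h$ be the largest power of two with $Nh^2\le q/4$. Then

$$
h>\tfrac14\sqrt{q/N}\ge\tfrac14\delta'^{-1/2}\ge n,\qquad q\ge2r/\delta'\ge8n^2d^2 .
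$$

Lemma 3(b) applies with $\lambda_0^2=Nh\ge(\delta'qb/32)^{1/2}$, which proves (B.1).

*Case 3: $\delta'a_n<2(r+q)$ and $\delta'b<2r$.* If $q\le r$, then $\Lambda_n\le5r/\delta'$. If $q>r$, then $\Lambda_n\le5\sqrt{qb}/\delta'\le8\delta'^{-3/2}\sqrt D$. In both situations, (B.1) follows from (2.2) with $\lambda_0^2=(r+\sqrt D)/n$.

The risk is nonincreasing in $\lambda$, so it remains to treat $\lambda>\lambda_0$. Put $\theta=\lambda_0^2/\lambda^2$. Let $B+\varepsilon$ be admissible with mean $B$ and $\sigma_d(B)\ge\lambda_0$, and let $\xi$ be an independent Bernoulli$(\theta)$ variable. Then $\theta^{-1/2}(B+\xi\varepsilon)$ is admissible, with signal at least $\lambda$. With probability $\theta^n$ all $n$ copies of $\xi$ equal one, and the sample is a rescaled sample from the original law. Thus $\mathcal R_n\{\mathcal P_0(\lambda)\}\ge\theta^n\mathcal R_n\{\mathcal P_0(\lambda_0)\}$. ∎

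### C. Proof of Theorem 3

(i) Put $n'=n-L_*$, and take

$$
n_0=\lceil n'/2\rceil,\qquad n_j=1+\big\lfloor2^{-j}\lfloor n'/2\rfloor\big\rfloor\quad(1\le j\le L_*).
$$

These sizes sum to at most $n$, and $n_j\ge2^{-j-1}n'$. Hence $\rho\le N/n'$. By (A.3), there are enough batches for the cascade with $N=r+q$, and for the wide cascade with $N=2r$.

Proposition 1(i) gives the bound on $\mathcal S_n$. Part (ii) for $q<r$, and part (iii) for $q\ge r$, bound the subspace risk by $C\{r/(n'\lambda^2)+D/(n'\lambda^2)^2\}$. The risk is also at most $d$. Compare with (2.2).

(ii) Since $q\ge r$,

$$
\log_2\omega_n\ge2^{-n}\log_2r\ge\tfrac12(\log_2r)^\epsilon,
$$

whereas $n^2\le L_*^2$. Hence $c^{n^2}\omega_n\to\infty$ for every fixed $c>0$. For $\lambda_0$ in (B.1), this gives $\lambda_0^2/(r+\sqrt D)\to\infty$. The normal risk then tends to zero by (2.2), while (B.1) keeps the model-free risk above $c$. ∎

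### D. Proof of Theorem 4

Here $C$ may also depend on $\kappa$. Let $\mathcal X$ denote all the predictors.

*One batch.* Center the responses in (3.1) and expand. Each of the four distances in $w_{il}$ contributes $M/4$ to the expectation, so $\mathbb EZ=M$.

Write $\Delta_i=F_i+\xi_i$ with $F_i=\{\mu(X_i)-\mu(X_i')\}/2$, and put $u_i=\|X_i-X_i'\|$. The triangle inequality gives $|w_{il}|\le2\min(u_i,u_l)$, so $w_{il}^2\le4u_iu_l$. By assumption, $\mathbb Eu_i\le1$ and $\mathbb E(u_i\|F_i\|_F^2)\le\kappa\gamma/4$.

The columns of $F_i$ lie in $\mathrm{span}(\beta)$, so

$$
A=\mathbb E(Z\mid\mathcal X)=a^{-2}\sum_{i\le a<l}w_{il}F_iF_l^{\mathrm T}=\beta S\beta^{\mathrm T}
$$

for a $d\times d$ matrix $S$. Each summand is independent of all but at most $2a$ summands, which gives $\mathbb E\|A-M\|_F^2\le\kappa^2\gamma^2/(2a)$. Call the batch *informative* if $\|A-M\|_F\le\gamma/2$. This depends only on the predictors in the batch, implies $\sigma_d(S)\ge\gamma/2$, and fails with probability at most $2\kappa^2/a$.

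Put $E=Z-A$ and

$$
U=a^{-2}\sum_{i\le a<l}w_{il}^2\big\{1+(\|F_i\|_F^2+\|F_l\|_F^2)/\gamma\big\},
$$

so that $\mathbb EU\le4+2\kappa$. For fixed $G,H$ of operator norm at most one,

$$
\mathbb E(\|GEH\|_F^2\mid\mathcal X)\le3U\Big\{\frac{\gamma(\|G\|_F^2+\|H\|_F^2)}a+\frac{q\|G\|_F^2\|H\|_F^2}{a^2}\Big\}. \tag{D.1}
$$

To see this, split $E$ into the three sums containing $\xi_iF_l^{\mathrm T}$, $F_i\xi_l^{\mathrm T}$ and $\xi_i\xi_l^{\mathrm T}$. By independence, (A.1) and the Cauchy–Schwarz inequality, the first contributes at most

$$
a^{-4}\|G\|_F^2\sum_i\Big\|\sum_lw_{il}F_l\Big\|_F^2\le U\gamma\|G\|_F^2/a .
$$

The second is symmetric. In the third, different summands are uncorrelated, and two applications of (A.1) give $\mathbb E(\|G\xi_i\xi_l^{\mathrm T}H\|_F^2\mid\mathcal X)\le q\|G\|_F^2\|H\|_F^2$.

*One reduction.* Let $P$ have rank $s$ and be computed from other batches. Reduce it to $P^+$ of rank $s'$, where $d\le s'\le s$. Apply Lemma 1 to $PZP=PAP+PEP$ with $H=\beta$, and note that

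$$
(I-P^+)PAP\beta=(P-P^+)\beta\,S\,\beta^{\mathrm T}P\beta .
$$

If the batch is informative and $\ell(P)\le1/2$, then $\sigma_d(S\beta^{\mathrm T}P\beta)\ge\gamma/4$. In that case

$$
\ell(P^+)\le\ell(P)+\chi,\qquad\chi=\frac{16}{\gamma^2}\Big(\frac{4d}{s'}\|PEP\|_F^2+2\|PEP\beta\|_F^2\Big). \tag{D.2}
$$

By (D.1) and $s\le s^2/s'$, we always have

$$
\mathbb E(\chi\mid\mathcal X,P)\le CU\,\frac{s^2}{s'}\Big(\frac1{a\gamma}+\frac q{a^2\gamma^2}\Big). \tag{D.3}
$$

*Selecting the batches.* By (A.3), $L\le L_*$. For $n\ge CL_*$, we have $a_v\ge n\max(2^{-v},1/L)/48$, and every batch is informative with probability at least $1/2$. Let $\Omega$ be the event that the following are informative: the final batch, every batch $v$ with $2^v\le L$, and at least $L$ of the first $2L$ batches. A union bound and Markov's inequality give

$$
\mathbb P(\Omega^c)\le\frac Cn+\sum_{v:\,2^v\le L}\frac{C2^v}n+\frac1L\cdot2L\cdot\frac{CL}n\le\frac{C'L}n .
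$$

On $\Omega$, let $\tau(j)$ be the index of the $j$th informative batch, for $j\le L$. Then $a_{\tau(j)}\ge n2^{-j}/48$. Indeed, $\tau(j)=j$ if $2^j\le L$, and $1/L>2^{-j}$ otherwise.

Let $I_v$ be the event that exactly $j-1$ of the first $v-1$ batches are informative. It is independent of batch $v$. The events "$I_v$ holds and batch $v$ is informative" are disjoint, so $\sum_v\mathbb P(I_v)\le2$. Therefore

$$
\mathbb E(U_{\tau(j)}\mathbf 1_\Omega)\le\sum_v\mathbb P(I_v)\,\mathbb EU_v\le8+4\kappa .
$$

*Summing the errors.* On $\Omega$, the batches $\tau(1),\dots,\tau(L)$ are one of the choices in Step 2, and they are determined by $\mathcal X$. Let $\chi_1,\dots,\chi_L$ be the terms (D.2) along this choice, and let $\chi_{L+1}$ be the term for Step 3. Passing to the sum of the subspaces can only decrease $\ell$. The induction used for Proposition 1(ii) then gives $\ell(\widehat P)\le2d\sum_{j\le L+1}\chi_j$ on $\Omega$.

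Put $\psi=r/(n\gamma)+D/(n\gamma)^2$. By (A.2) and (D.3), $\mathbb E(\chi_j\mathbf 1_\Omega)\le C8^{-j}4^j\psi$ for $j\le L$. The last reduction starts from rank $s\le4d(\log_2r)^2$, so $s^2/d\le Cr$ and $\mathbb E\chi_{L+1}\le C\psi$. Hence

$$
\mathbb E\,\ell(\widehat P)\le C\psi+d\,\mathbb P(\Omega^c),
$$

which is the upper bound.

*The converse.* Under the conditions of Theorem 3(ii), Section C shows that $c^{n^2}\omega_n\to\infty$ for every $c>0$. So Case 3 of Section B does not occur for large $r$. The bound (B.1) therefore comes from Lemmas 2 and 3, in which all nonzero singular values of $B$ equal $\lambda_0$. For those two-group laws,

$$
M=BB^{\mathrm T},\qquad\mathbb E|X-X'|=1,\qquad\mathbb E\big\{|X-X'|\,\|\mu(X)-\mu(X')\|_F^2\big\}=4d\lambda_0^2 .
$$

They belong to $\mathcal Q(\lambda_0^2,\kappa)$ when $\kappa\ge4d$. Take $\gamma=\lambda_0^2$. ∎
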